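# Long-Term Memory Is Hard for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner has long-term memory if it pays once to learn each predictor, and only a logarithmic price whenever that predictor returns. Efficient algorithms achieve this for finitely many experts, and Adamskiy, Warmuth and Koolen (2012) posed the case of linear regression as an open problem. We give a negative answer under cryptographic assumptions, even when only two predictors ever occur. In dimension $d$ and over $T$ rounds, an exponential-time learner pays $O(\log T)$ per switch. If continuous LWE is exponentially hard, every polynomial-time learner pays $d^{\Omega(1)}$ per switch, even after a one-time allowance of any polynomial in $d$. If noisy XOR is hard for polynomial time, efficient learners suffer linear regret against two predictors of polynomial norm. A polynomial price per switch is also necessary for noise-free classification with logarithmically many halfspaces. The lower bounds apply to randomized and improper learners that know the switching times.

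## 1 Introduction

Changing environments often return to states they have visited before. Classical tracking algorithms compete with a predictor that switches from time to time, but they treat every switch as a new learning problem (Herbster and Warmuth, 1998, 2001). Freund asked whether an efficient algorithm can do better when the predictors come from a small unknown pool. For finitely many experts, Bousquet and Warmuth (2002) showed that it can. Each member of the pool is paid for once, and the price of later switches does not depend on the number of experts.

Their algorithm keeps one weight per expert, so it does not apply directly to continuous models. Adamskiy et al. (2012, Section 5) gave it a Bayesian interpretation and posed its extension to linear regression as an open problem. Herbster et al. (2020) obtained an efficient algorithm for kernel classes, but its regret grows as $\sqrt T$, and every predictor in the pool must take the values $\pm1$ on every instance.

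For regression with logarithmic regret, there have been two options. One can enumerate all assignments of rounds to predictors, which takes exponential time and costs $O(\log T)$ per switch. Or one can forget and relearn, which is efficient and costs $O(d\log T)$ per switch. We ask whether this choice is forced:

<p align="center"><i>Can an efficient learner recall a linear predictor without paying for its dimension again?</i></p>

**Contributions.** We show that it cannot, under hardness assumptions for two well-studied problems.

- **A polynomial price per switch.** If continuous LWE is exponentially hard, every polynomial-time learner pays $d^{\Omega(1)}$ per switch (Theorem 3.1). Instances and predictors lie in the unit ball, and the pool consists of zero and one unknown vector. This also rules out an efficient implementation of the Bayesian updates (Corollary 4.1).
- **Linear regret from polynomial hardness.** If noisy XOR of constant arity is hard for polynomial time, efficient learners suffer regret $\Omega(T)$ on instances where the optimal regret is an arbitrarily small fraction of $T$ (Theorem 4.2).
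- **Hardness without noise.** The polynomial price persists when a pool of $O(\log d)$ halfspaces classifies every example correctly with inverse-polynomial margin (Theorem 4.3).

To our knowledge, no computational lower bound on the regret was previously known for this problem.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$.

### 2.1 Tracking with Long-Term Memory

**Protocol.** In round $t\in[T]$, the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts $\hat y_t\in[-1,1]$, and observes $y_t\in\{\pm1\}$. A *comparator* is a sequence $w_1,\dots,w_T$ of vectors of norm at most $B$. It is constant on each of $n$ consecutive *segments* and takes at most $k$ distinct values, which form its *pool*. The regret is

$$
\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-\langle w_t,x_t\rangle)^2 .
$$

The learner knows $d,T,n,k,B$, may be randomized, and may use any prediction rule. It *guarantees* a bound if the bound holds in expectation for every fixed data sequence and every comparator. Its running time is the total over all rounds.

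**The benchmark.** The following is Freund's counting argument, in the form used by Herbster et al. (2020).

**Proposition 2.1 (Memory in exponential time).** *There is a learner with regret at most*

$$
k\bigl(1+d\ln(1+TB^2/d)\bigr)+2n\ln(ekT/n). \tag{1}
$$

*Proof.* At most $\binom{T-1}{n-1}k^n\le(ekT/n)^n$ colorings of the rounds use $k$ colors and $n$ segments. For each coloring, run one Vovk–Azoury–Warmuth forecaster per color, with regularization $B^{-2}$. Each forecaster has regret at most $1+d\ln(1+TB^2/d)$ on its own rounds (Vovk, 2001; Azoury and Warmuth, 2001). Combine the colorings with the aggregating algorithm, whose regret against $E$ experts is at most $2\ln E$ (Vovk, 2001). ∎

The dimension appears in (1) only in a term that does not grow with $n$. By comparison, efficient algorithms without memory achieve $O(nd\log T)$ for $B=1$ (Hazan and Seshadhri, 2009).

### 2.2 Hardness Assumptions

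In both problems below, an algorithm draws independent samples from either a *planted* or a *null* distribution. It *solves* the problem if it distinguishes the two with advantage at least $1/2$ for all large $N$.

**Continuous LWE (CLWE).** Let $\mathcal D_\beta$ be the Gaussian with density proportional to $e^{-\pi x^2/\beta^2}$. The secret $s$ is a uniform unit vector in $\mathbb R^N$. A planted sample is $(u,z)$, where

$$
u\sim\mathcal D_1^N,\qquad e\sim\mathcal D_{1/N},\qquad z=2\sqrt N\langle s,u\rangle+e \bmod 1 .
$$

In a null sample, $z$ is uniform on $[0,1)$ and independent of $u$.

**Assumption 1.** *For some $\delta\in(0,1]$, no randomized algorithm solves CLWE in time $2^{\delta N}$.*

Bruna et al. (2021) introduced CLWE. They gave a quantum reduction to it from approximating worst-case lattice problems in dimension $N$ within polynomial factors. The best known algorithms for those problems take exponential time. We assume the exponential bound for CLWE directly.

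**Noisy $K$-XOR.** The secret $s$ is uniform in $\{\pm1\}^N$. A sample consists of $K$ distinct uniform indices $j_1,\dots,j_K$, uniform signs $\xi_1,\dots,\xi_K$, and a label $b$. A planted label is $\prod_i\xi_is_{j_i}$, flipped independently with probability $\nu$. A null label is an independent uniform sign.

**Assumption 2.** *There are $\nu\in(0,1/2)$ and $\delta>0$ such that, for every large constant $K$, no randomized polynomial-time algorithm solves noisy $K$-XOR with $N^{\delta K}$ samples.*

Known polynomial-time algorithms need about $N^{K/2}$ samples. This threshold is supported by statistical-query and sum-of-squares lower bounds (Feldman et al., 2015; Kothari et al., 2017).

## 3 Rare Errors as a Barrier to Memory

We construct labels that look random but agree with a linear predictor on all except a $d^{-\Omega(1)}$ fraction of the instances. Most segments of polynomial length then contain no exception. A comparator can use the linear predictor on those segments and zero on the others, whereas an efficient learner cannot tell the labels from noise.

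### 3.1 Main Result

**Theorem 3.1 (Polynomial price per switch).** *Under Assumption 1, for every integer $a\ge1$ there is $c>0$ such that no learner with running time $(dT)^a$ guarantees regret*

$$
(d^a+n\,d^c)\ln^aT \tag{2}
$$

*for $k=2$ and $B=1$. This holds even if the segments have equal, known lengths and one member of the pool is zero.*

For these parameters, (1) is $O((d+n)\log T)$. The theorem excludes that bound. It also excludes every relaxation with a polynomial one-time cost and a subpolynomial cost per switch.

It follows from an unconditional reduction. Let $D=D(N)$ be an efficiently computable even integer with $\sqrt N\ln N\le D\le N/100$, and set

$$
d=\binom{N+1+D}{D},\qquad r=\Bigl\lfloor \exp\Bigl(\frac{D^2}{10^4N}\Bigr)\Bigr\rfloor . \tag{3}
$$

For large $N$, the standard estimates for binomial coefficients give

$$
r\le100^D\le N^D/D!\le d\le(3N/D)^D. \tag{4}
$$

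**Proposition 3.2 (Reduction).** *Fix an integer $a\ge1$, and let $n=d^a$ and $T=nrd^4$. Suppose that, for all large $N$, a learner with running time $(dT)^a$ guarantees regret $nr/20$ against comparators with $n$ equal segments and a pool $\{0,w\}$, where $\|w\|\le1$. Then CLWE can be solved in time $d^{20a^2}$.*

*Proof of Theorem 3.1.* Choose a rational $\epsilon\in(0,1/100]$ with $20a^2\epsilon\log_2(3/\epsilon)\le\delta$, and let $D=2\lfloor\epsilon N/2\rfloor$. By (4), $d\le(3/\epsilon)^{\epsilon N}$, so $d^{20a^2}\le2^{\delta N}$. For large $N$ we also have $\ln r\ge\epsilon^2N/(2\cdot10^4)$. Hence

$$
r\ge d^{2c},\qquad\text{where } c=\frac{\epsilon}{4\cdot10^4\ln(3/\epsilon)} . \tag{5}
$$

With $n=d^a$ and $T=nrd^4\le d^{a+5}$, the bound (2) is at most $2nd^c((a+5)\ln d)^a$. This is below $nr/20$ for large $N$, so Proposition 3.2 would contradict Assumption 1. ∎

Excluding the benchmark itself needs much less than exponential hardness. Take the smallest admissible $D$. Then $r=N^{\Omega(\log N)}$, while $\ln T=O(N)$. An efficient learner with regret $(d^a+n)\ln^aT$ would therefore solve CLWE in time $2^{O(\sqrt N\log^2N)}$.

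### 3.2 Proof of Proposition 3.2

We turn CLWE samples into a regression sequence and measure how well the learner predicts it. Throughout, $N$ is sufficiently large, and "with high probability" means with probability $1-o(1)$.

#### 3.2.1 Step 1: Linearizing the Cosine

**Lemma 3.3.** *Let $D\ge2$ be even, let $A\ge D$, and let $d=\binom{m+D}{D}$. There is an explicit map $\phi$ from the unit ball of $\mathbb R^m$ to the unit ball of $\mathbb R^d$ with the following property. For every $\omega\in\mathbb R^m$ with $\|\omega\|\le A$, there are vectors $w_+,w_-$ of norm at most $(D+1)^{3/2}A^D/D!$ such that*

$$
0\le\sigma\bigl(\langle w_\sigma,\phi(v)\rangle-\cos\theta\bigr)\le\frac{2\theta^D}{D!},\qquad \theta=\langle\omega,v\rangle, \tag{6}
$$

*for both signs $\sigma$ and all $v$. The right-hand side is at most $2^{1-D}$ when $|\theta|\le D/6$.*

*Proof.* Let $p$ consist of the terms of degree less than $D$ in the Taylor series of the cosine. Then $|p(\theta)-\cos\theta|\le\theta^D/D!$ for every real $\theta$. Write

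$$
p(\theta)+\sigma\frac{\theta^D}{D!}=\sum_{j=0}^Dc_{\sigma,j}\theta^j,\qquad |c_{\sigma,j}|\le\frac1{j!},
$$

and define

$$
\phi(v)=(D+1)^{-1/2}\bigl(v^{\otimes j}\bigr)_{j=0}^D,\qquad w_\sigma=(D+1)^{1/2}\bigl(c_{\sigma,j}\,\omega^{\otimes j}\bigr)_{j=0}^D .
$$

These vectors lie in the space of symmetric tensors of order at most $D$, which has dimension $d$. In its usual orthonormal basis, the coordinates of $v^{\otimes j}$ are $\binom j\alpha^{1/2}v^\alpha$ for multi-indices $|\alpha|=j$.

The inner product $\langle w_\sigma,\phi(v)\rangle$ equals $p(\theta)+\sigma\theta^D/D!$, which gives (6). The norm bound holds because $A^j/j!$ is nondecreasing for $j\le D\le A$. The last claim follows from $D!\ge(D/e)^D$. ∎

#### 3.2.2 Step 2: From Samples to Labeled Points

Given a sample $(u,z)$, write $z=\zeta+\iota/2$ with $\zeta\in[0,1/2)$ and $\iota\in\{0,1\}$. Set

$$
b=(-1)^\iota,\qquad v=\frac{(u,\zeta)}{2\sqrt N}\,\mathbf 1\{\|u\|\le\sqrt N\},\qquad x=\phi(v)\in\mathbb R^d .
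$$

In the null case, $b$ is a uniform sign independent of $x$.

In the planted case, let $\theta=2\pi(2\sqrt N\langle s,u\rangle-\zeta)$. Call a sample *regular* if $\|u\|\le\sqrt N$ and $|e|\le1/10$. Call it *typical* if it is regular and $|\theta|\le D/6$.

**Lemma 3.4.** *For every secret $s$, there are vectors $w_+,w_-$ of norm at most $d^2$ such that:*

1. *A sample is regular with probability at least $1-2\exp(-N)$, and then $b\langle w_b,x\rangle\ge3/4$.*
2. *A sample is typical with probability at least $1-r^{-3}$, and then $|\langle w_\sigma,x\rangle-b|\le1/4$ for both signs $\sigma$.*

*Proof.* Apply Lemma 3.3 with $m=N+1$, $\omega=4\pi\sqrt N\,(2\sqrt Ns,-1)$ and $A=26N$. Since $(D+1)^{3/2}\le3^D$, (4) gives

$$
\|w_\sigma\|\le78^DN^D/D!\le d^2 .
$$

For a regular sample, $\langle\omega,v\rangle=\theta$. By the definition of $z$, we have $\theta\equiv\pi\iota-2\pi e\pmod{2\pi}$, and so

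$$
b\cos\theta=\cos(2\pi e)\in[0.8,1].
$$

The left inequality in (6), with $\sigma=b$, gives $b\langle w_b,x\rangle\ge0.8$. For a typical sample, (6) gives $|\langle w_\sigma,x\rangle-b|\le0.2+2^{1-D}\le1/4$.

It remains to bound the probabilities. Since $\mathbb E\exp(\pi\|u\|^2/2)=2^{N/2}$, Markov's inequality gives $\Pr(\|u\|>\sqrt N)\le\exp(-N)$. The Gaussian tail bound gives $\Pr(|e|>1/10)\le2\exp(-\pi N^2/100)\le\exp(-N)$. Finally, $2\pi\zeta\le\pi\le D/6-D/7$, so

$$
\Pr(|\theta|>D/6)\le\Pr\Bigl(|\langle s,u\rangle|>\frac{D}{28\pi\sqrt N}\Bigr)\le2\exp\Bigl(-\frac{D^2}{784\pi N}\Bigr)\le2r^{-4}.
$$

Because $r\to\infty$ and $r\le\exp(N/10^8)$, the three probabilities sum to at most $r^{-3}$. ∎

As is customary for CLWE, we describe the reduction with real numbers. Truncating each coordinate of $x$ to $O(\log d)$ bits changes these inner products by less than $1/100$, which the constants absorb.

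#### 3.2.3 Step 3: The Sequence and the Test

Draw $M=nr$ samples and set $\mu=1/(2d^2)$. Each pair $(x,b)$ produces a *block* of $d^4$ rounds. Every round of the block has instance $x$, and its labels are independent signs with mean $\mu b$. Each segment consists of $r$ consecutive blocks. Note that $d^4\mu^2=1/4$.

Define the *gain* of a sequence of predictions by

$$
\Gamma=T-\sum_t(y_t-\hat y_t)^2=\sum_t\bigl(2y_t\hat y_t-\hat y_t^2\bigr).
$$

The regret is the comparator's gain minus the learner's gain.

The test runs the learner $T^2$ times on the same sequence, with independent internal randomness. It answers "planted" if the average gain $\bar\Gamma$ is at least $M/10$. Since $T\le d^{a+5}$, the runs take time at most $T^2(dT)^a\le d^{19a^2}$. The whole test takes time at most $d^{20a^2}$.

**The planted case.** Fix $s$, and call a segment *good* if all its samples are typical. The comparator uses $\mu w_+$ on good segments and $0$ elsewhere. Its pool lies in the unit ball.

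A segment fails to be good with probability at most $r^{-2}$. By Markov's inequality, at least $0.9n$ segments are good with high probability. Condition on samples for which this holds.

Consider a block in a good segment, and let $g=\langle w_+,x\rangle$. The comparator's gain on this block has mean

$$
d^4\mu^2(2bg-g^2)=\tfrac14\bigl(1-(g-b)^2\bigr)\ge\tfrac{15}{64}
$$

and variance at most $4d^4\mu^2g^2\le2$. Its gain on the other segments is zero. Its total gain therefore has mean at least $0.21M$ and variance at most $2M$, so it is at least $M/5$ with high probability.

On every such sequence, the regret guarantee makes the learner's expected gain at least $M/5-M/20=0.15M$. Since $\Gamma\in[-3T,T]$, the variance of $\bar\Gamma$ given the sequence is at most $4$. Thus $\bar\Gamma\ge M/10$ with high probability.

**The null case.** Condition on the instances and on the internal randomness of one run. Each $\hat y_t$ is then a function of the earlier labels. Let $Q$ be the law under which all labels are independent uniform signs. Since $\cosh(\hat y)\exp(-\hat y^2/2)\le1$, taking conditional expectations round by round gives

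$$
\mathbb E_Q\exp(\Gamma/2)\le1. \tag{7}
$$

The signs $b$ are independent and uniform given the instances. The actual law of the labels therefore has density

$$
\Lambda=\prod_{\text{blocks }I}\ \frac12\sum_{b=\pm1}\ \prod_{t\in I}(1+\mu by_t)
$$

with respect to $Q$. Its second moment is

$$
\mathbb E_Q\Lambda^2=\Bigl(\tfrac12(1+\mu^2)^{d^4}+\tfrac12(1-\mu^2)^{d^4}\Bigr)^M\le\cosh(1/4)^M\le\exp(M/32).
$$

By Cauchy–Schwarz and (7),

$$
\mathbb E\exp(\Gamma/4)=\mathbb E_Q\bigl[\Lambda\exp(\Gamma/4)\bigr]\le\exp(M/64).
$$

We remove the conditioning, and convexity gives the same bound for $\bar\Gamma$. Hence

$$
\Pr(\bar\Gamma\ge M/10)\le\exp(M/64-M/40)=o(1).
$$

The test has advantage $1-o(1)$, which proves the proposition. ∎

## 4 Relation to Classical Tracking Guarantees

Theorem 3.1 concerns logarithmic regret under square loss. We now consider three other forms that a memory guarantee can take: an efficient Bayesian update, a sublinear regret bound, and a mistake bound. The proofs are in Appendix C.

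### 4.1 Bayesian Updates

Adamskiy et al. (2012) work with probabilistic models and log loss. For regression, the model $w$ gives the label the density $\mathcal N(\langle w,x\rangle,1)$. Their updates, like those of Bousquet and Warmuth (2002), predict with a mixture of the models. We call any such rule a *mixture strategy*.

**Corollary 4.1 (No efficient implementation).** *Under Assumption 1, let $a$ and $c$ be as in Theorem 3.1. Suppose a mixture strategy has log-loss regret at most half of (2) for $k=2$ and $B=1$. Then its predictive log-odds between the labels $1$ and $-1$ cannot be computed in total time $\tfrac12(dT)^a$.*

The corollary places no restriction on how the mixture is represented.

### 4.2 Sublinear Regret

The bound (1) depends only logarithmically on $B$, so it remains useful for predictors of polynomial norm. In that range, polynomial-time hardness already gives linear regret.

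**Theorem 4.2 (Linear regret).** *Under Assumption 2, fix any integers $a,r\ge2$. No polynomial-time learner guarantees regret $(1-2\nu)^2T/2$ for all large $d$, with $k=2$, $B=d$, and $n=d^a$ segments of length $r$.*

For these parameters, (1) is $2T\ln(2er)/r+o(T)$. This is an arbitrarily small fraction of $T$ when $r$ is large, while the fraction in the theorem does not depend on $r$.

### 4.3 Mistake Bounds

Suppose now that the learner predicts a sign. A comparator in the unit ball has *margin* $\gamma$ if $y_t\langle w_t,x_t\rangle\ge\gamma$ for every $t$. The halving algorithm, run on all colorings and all $k$-tuples from a $\gamma/2$-net, makes at most

$$
kd\log_2(5/\gamma)+n\log_2(ekT/n)
$$

mistakes. Here the comparator cannot fall back on the zero predictor, because it must classify every example correctly.

**Theorem 4.3 (Noise-free classification).** *Under Assumption 1, for every integer $a\ge1$ there is $c'>0$ such that no learner with running time $(dT)^a$ guarantees at most*

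$$
(d^a+n\,d^{c'})(k\ln T)^a
$$

*expected mistakes on all sequences that have a comparator with margin $d^{-2}$. The hard sequences have $k=O(\log d)$.*

The proof uses both polynomials of Lemma 3.3. One is always correct on positive examples, the other is always correct on negative examples, and both are correct on typical examples. A small pool can choose the right one at the few atypical positions of every segment.

## 5 Conclusions

Long-term memory for linear regression is statistically possible and, under either of our assumptions, computationally infeasible. The obstruction appears with a single unknown predictor and known switching times. Under exponential hardness of CLWE, efficient learners pay a power of the dimension per switch, as learners without memory do. The same holds for noise-free classification with a pool of logarithmic size.

## Appendix A. Overview and Limitations

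Appendix B reviews earlier work and the sources of our techniques. Appendix C proves the results of Section 4.

**Limitations.** All our lower bounds are conditional. The exponent $c$ in Theorem 3.1 is small and decreases with $a$, so we do not determine the best efficient price per switch between $d^c$ and $O(d\log T)$. The hard instances have heavy-tailed projections, and the results do not apply to Gaussian designs.

## Appendix B. Related Work

**Tracking with memory.** Bousquet and Warmuth (2002) solved Freund's problem for finitely many experts by mixing past posteriors. Koolen and van Erven (2010) extended the approach to Bernoulli models, and Adamskiy et al. (2012) derived it from sleeping experts. Herbster et al. (2015, 2020) treat graph labelings and kernel classes. Their predictors are $\pm1$-valued on all instances, including those in segments where they are inactive. Our predictor can be far larger on inactive segments than on active ones, so their guarantees are consistent with our bounds.

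**Earlier hardness results.** Offline and exact versions of the problem with finitely many experts are NP-hard (Bousquet and Warmuth, 2002; Abernethy et al., 2007). Such results do not bound regret, as the efficient algorithms above show.

**Polynomial approximations in hardness proofs.** Approximating a pseudorandom function on typical inputs by a low-degree polynomial, and then passing to monomial features, is a known technique. Daniely (2016) used it with XOR to prove hardness of agnostically learning halfspaces. Diakonikolas et al. (2022) and Tiegel (2023) used it with LWE and CLWE. Song et al. (2021) connected CLWE to learning a cosine of a linear form.

Steps 1 and 2 of our proof follow these ideas, with the degree proportional to $N$ so that errors are polynomially rare. We add the conversion of rare errors into a price per switch for a pool of size two, the rescaling to the unit ball, and the one-sided construction that removes all errors in Theorem 4.3.

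**Regression from batches.** Kong et al. (2020) and Das et al. (2023) efficiently learn recurring linear predictors from small batches, under moment conditions on the instances. The online problem imposes no such conditions.

## Appendix C. Proofs for Section 4

### C.1 Proof of Corollary 4.1

Let $p_t$ be the predictive density, and put $G(y)=-2\ln(\sqrt{2\pi}\,p_t(y))\ge0$. Square loss on $[-1,1]$ is $1/2$-mixable (Vovk, 2001). Since $p_t$ is a mixture of unit-variance Gaussians, this gives some $m\in[-1,1]$ with $(y-m)^2\le G(y)$ for both labels. Let

$$
q=\frac{G(-1)-G(1)}4=\frac12\ln\frac{p_t(1)}{p_t(-1)},
$$

and predict $q$ clipped to $[-1,1]$. We claim that the square loss is at most $G(y)$ for both labels.

If $|q|\le1$, the difference $(y-q)^2-G(y)$ is the same for both labels. It cannot be positive, because $m$ would then be strictly closer than $q$ to both $1$ and $-1$. If $q>1$, the prediction $1$ has losses $0\le G(1)$ and $4\le G(-1)$. The case $q<-1$ is symmetric.

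The square-loss regret is therefore at most twice the log-loss regret. This gives a learner excluded by Theorem 3.1. ∎

### C.2 Proof of Theorem 4.2

Let $D$ be the least even integer that is at least $14\sqrt{K\ln(20r)}$. Choose $K$ to be a multiple of $4$, large enough that Assumption 2 applies and $aD+1\le\delta K$. Both $K$ and $D$ are constants.

For a sample, set

$$
v=\frac1K\sum_{i=1}^K\xi_i\mathbf e_{j_i},\qquad \omega=\frac\pi2Ks,\qquad\theta=\langle\omega,v\rangle=\frac\pi2\sum_{i=1}^K\xi_is_{j_i},
$$

where $\mathbf e_j$ is a standard basis vector. If $h$ terms of the last sum equal $-1$, then $\theta=\pi K/2-\pi h$. Hence $\cos\theta=(-1)^h=\prod_i\xi_is_{j_i}$. By Hoeffding's inequality,

$$
\Pr(|\theta|>D/6)\le2\exp\Bigl(-\frac{D^2}{18\pi^2K}\Bigr)\le\frac1{10r}.
$$

Apply Lemma 3.3 with $m=N$ and $A=\pi K\sqrt N/2$. For large $N$, we have $N^D/D!\le d\le N^D$ and $\|w_+\|=O(N^{D/2})\le d$. Present $T=rd^a\le N^{\delta K}$ samples, one per round, with instance $x=\phi(v)$ and label $b$. Let $\rho=1-2\nu$. As in Step 3, average the learner's gain over $T^2$ runs, and answer "planted" if $\bar\Gamma\ge0.2\rho^2T$.

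**The planted case.** Fix $s$. The comparator uses $\rho w_+$ on segments where every sample has $|\theta|\le D/6$, and zero elsewhere. Each segment qualifies with probability at least $0.9$.

Condition on the indices and signs of the samples, so that $b$ has mean $\rho\cos\theta$. With $g=\langle w_+,x\rangle$, a round in a qualifying segment has expected gain

$$
\rho^2(2g\cos\theta-g^2)=\rho^2\bigl(1-(g-\cos\theta)^2\bigr)\ge0.9\rho^2 .
$$

Given $s$ alone, the gains of the segments are independent, bounded by a constant, and have mean at least $0.81\rho^2r$. The comparator's total gain is thus at least $0.8\rho^2T$ with high probability. The assumed guarantee then makes the learner's expected gain at least $0.3\rho^2T$. Since $\bar\Gamma$ has conditional variance at most $4$, the test answers "planted" with high probability.

**The null case.** The labels are uniform signs independent of the instances. By (7) and convexity, the test answers "planted" with probability at most $\exp(-0.1\rho^2T)$.

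The test runs in polynomial time, which contradicts Assumption 2. ∎

### C.3 Proof of Theorem 4.3

Take $\epsilon,D,r,c$ as in the proof of Theorem 3.1, and write $d_0$ for the dimension in (3). Set

$$
d=rd_0\le d_0^2,\qquad n=d^a,\qquad T=nr,\qquad h=\lceil a/c\rceil,\qquad k=\lceil2^{h+1}\ln n\rceil,\qquad c'=c/2 .
$$

By (5), $r\ge d_0^{2c}\ge d^c$, so $n\le r^h$. Since $h$ is constant, $k=O(\log d)$.

Convert $T$ CLWE samples to pairs $(x,b)$ as in Step 2, and group them into $n$ segments of length $r$. Present the $\ell$-th pair of a segment as the instance $\mathbf e_\ell\otimes x\in\mathbb R^d$ with label $b$. Run the learner once, and answer "planted" if it makes fewer than $T/4$ mistakes. The test takes time at most $d_0^{20a^2}\le2^{\delta N}$. In particular, $T\le2^N$.

**The planted case.** By Lemma 3.4, all $T$ samples are regular with high probability. A given segment has more than $h$ atypical samples with probability at most

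$$
(r\cdot r^{-3})^{h+1}\le n^{-2}.
$$

So with high probability every segment has at most $h$ atypical samples. Fix a sequence with both properties.

Say that $\sigma\in\{\pm1\}^r$ *covers* a segment if $\sigma_\ell$ equals the label at every atypical position $\ell$. A uniform $\sigma$ covers a given segment with probability at least $2^{-h}$. The probability that $k$ independent choices all miss it is at most $\exp(-k2^{-h})\le n^{-2}$. Hence some $k$ sign vectors cover all $n$ segments.

For each of these vectors, put

$$
W_\sigma=\frac1{\sqrt r\,d_0^2}\sum_{\ell=1}^r\mathbf e_\ell\otimes w_{\sigma_\ell},\qquad\|W_\sigma\|\le1,
$$

and use on each segment a $W_\sigma$ whose sign vector covers it. We have $b\langle w_{\sigma_\ell},x\rangle\ge3/4$ at typical positions by part 2 of Lemma 3.4, and at atypical positions by part 1. The comparator therefore has margin at least $3/(4\sqrt r\,d_0^2)\ge d^{-2}$.

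The assumed guarantee bounds the expected number of mistakes by $2nd^{c/2}(k\ln T)^a=o(nr)=o(T)$. By Markov's inequality, the test answers "planted" with high probability.

**The null case.** The labels are uniform signs independent of the instances. The number of mistakes is therefore binomial with parameters $T$ and $1/2$, and it is below $T/4$ with probability $o(1)$.

The test solves CLWE in time $2^{\delta N}$, which contradicts Assumption 1. ∎
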